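# Optimal sliding windows for time-varying stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Communities in a sparse dynamic network are usually estimated by pooling the snapshots in a sliding window. We determine exactly how long this window must be, and we show that for large degrees no other choice of stored edges does better. The model has two communities, bounded mean degree and Markov switching of memberships. An estimator may use unlimited computation and may carry forward, besides its stored edges, any summary of $o(n\log n)$ bits. We give a closed-form critical length $w^*$ such that: (i) with a window longer than $w^*$, a linear-time method tracks the communities; (ii) with a shorter window, every estimator is asymptotically no better than a random guess; and (iii) in the limit of large degree, the same impossibility holds for every adaptive rule that stores as many edges as the shorter window. The critical length diverges with exponent $1/2$ at the dynamic Kesten–Stigum threshold.

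**Keywords:** Dynamic network, Community detection, Bandwidth, Limited memory, Detectability threshold.

## 1 Introduction

A sparse network can contain communities that no method is able to find. In the stochastic block model (Holland et al., 1983) with two symmetric communities, mean degree $d$ and contrast $\lambda$, one can beat a random guess exactly when $a=d\lambda^2$ exceeds one (Massoulié, 2014; Mossel et al., 2015, 2018). Weaker structure becomes visible when the network is observed repeatedly, because old snapshots remain informative about the nodes that have not yet switched.

Most statistical methods exploit this through a window in time. Pensky and Zhang (2019), Keriven and Vaiter (2022) and Lin and Lei (2024) apply spectral clustering to local averages of the adjacency matrices or of their squares. Li, von Sachs and Pircalabelu (2024), whose work is our starting point, maximize a profile likelihood after smoothing over a sliding window. These papers choose the bandwidth by balancing upper bounds on bias and variance. They do not determine how much of the past is necessary, or whether the most recent edges are the best ones to keep.

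Two other lines of work bear on these questions. For memberships with one-step correlation $\eta$, Ghasemian et al. (2016) predicted that the threshold with unlimited storage is $a=(1-\eta^2)/(1+\eta^2)$. For limited storage, Manoel et al. (2017) and Wu et al. (2021) analysed streaming versions of message passing, and the latter proved lower bounds for classes of local algorithms. Space lower bounds for related planted problems (Kapralov et al., 2015; Garg et al., 2026) apply to general algorithms, but concern the order of magnitude of the memory. To our knowledge, the exact relation between detectability and the number of stored edges has not been determined.

We obtain this relation for the two-community Markov design that Li et al. (2024) use in their simulations, with constant connectivity and equal degree parameters. Our contributions are three. First, we construct a sliding-window method that works above an explicit critical length $w^*$. Second, we prove for every mean degree that no estimator works with a shorter window, even if it also carries a compressed summary of the whole past. Third, we prove for large degrees that choosing the stored edges adaptively does not help.

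The difficulty in the lower bounds is that the summary and the choice of edges are arbitrary functions of the data. We show that the conditional law of the labels nevertheless remains locally a Markov chain on a tree, and that its entropy remains the one predicted by the tree. This property survives both observing and forgetting edges. The proof uses three known ideas: interpolation by revealing labels (Austin and Podder, 2018; Abbe et al., 2021), the pinning lemma (Montanari, 2008), and squared path weights (Evans et al., 2000).

Section 2 introduces the model and the critical length. Section 3 presents the method, Section 4 the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2 Time-varying stochastic block models with limited storage

### 2.1 Dynamic network framework

Node $i\in\{1,\dots,n\}$ has label $x_i^t\in\{-1,1\}$ at time $t$. The parameters $d>0$, $0<|\lambda|<1$ and $0<\eta<1$ are known and do not depend on $n$. Put
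$$a=d\lambda^2,\qquad \zeta=\eta^2 .$$

**Assumption 1 (Memberships).** *The sequences $(x_i^t)_t$ are independent stationary Markov chains with $\mathbb E(x_i^{t+1}\mid x_i^t)=\eta x_i^t$.*

**Assumption 2 (Edges).** *Given the labels, each ordered pair $(i,j)$ independently produces at each time $t$ a Poisson number of undirected edges, with mean $d(1+\lambda x_i^tx_j^t)/(2n)$.*

**Assumption 3 (Signal strength).** *We have $a_-<a<a_+$, where $a_-=(1-\zeta)/(1+\zeta)$ and $a_+=1-\zeta$.*

Assumption 2 is the Poisson form of the model (Karrer and Newman, 2011). If loops are counted twice, the adjacency matrix $A^t$ has conditional mean $(d/n)(J+\lambda x^tx^{t\top})$, where $J$ is the all-ones matrix. Assumption 3 is the range in which the critical length is positive and finite.

We measure an estimator $\hat x\in\{-1,1\}^n$ of $x^T$ by its overlap
$$\mathrm{ov}(\hat x)=n^{-1}\,\mathbb E\,|\langle \hat x,x^T\rangle| .$$
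Its expected Hamming error rate, up to relabelling, is $(1-\mathrm{ov}(\hat x))/2$.

### 2.2 Window and buffer estimators

After time $t$, an estimator holds a set $E_t$ of time-stamped edges and a summary $m_t$ of $o(n\log n)$ bits. The pair $(E_t,m_t)$ may be any function of $E_{t-1}$, $m_{t-1}$, $A^t$, $t$ and an independent random seed, provided that every edge of $E_t$ belongs to $E_{t-1}$ or to snapshot $t$. The output $\hat x$ is part of $m_T$. For an integer $w\ge0$ we distinguish two classes.

- A *$w$-window estimator* takes $E_t$ to be the edges of the last $w$ snapshots.
- A *$w$-buffer estimator* chooses $E_t$ freely, subject to $|E_t|\le (w+o(1))nd/2$.

A snapshot has about $nd/2$ edges, so the two classes have the same capacity.

**Remark 1.** Storing an edge costs about $\log n$ bits. The summary therefore cannot hold a positive fraction of a snapshot, but it can hold a growing number of bits per node. For example, smoothing over the last $w+1$ snapshots with any kernel, followed by any clustering method started from the previous partition, is a $w$-window estimator.

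### 2.3 The critical window length

The *space–time graph* has vertices $(i,t)$, and those with a given $t$ form *layer* $t$. We join $(i,t)$ to $(i,t+1)$ by an edge with *coupling* $\theta_e=\eta$. Each observed edge is placed in its layer with coupling $\theta_e=\lambda$. The *weight* of a path is $\prod_e\theta_e^2$.

Paths are conveniently counted through their observed edges. A *route based at $t$* is a walk on the nodes along $k\ge0$ distinct edges $e_1,\dots,e_k$, observed at times $t_1,\dots,t_k$. Its weight is
$$\theta_{e_1}^2\cdots\theta_{e_k}^2\;\zeta^{|t-t_1|+|t_1-t_2|+\dots+|t_k-t|},$$
and the empty route at a node has weight one. Every path between two vertices of layer $t$ gives a route of the same weight. The converse holds for routes through distinct nodes.

For fixed $t_1,\dots,t_k$, the expected number of routes is $nd^k+O(1)$. Indeed, along distinct nodes the factors $1+\lambda x_ix_j$ average to one, and routes with a repeated node contribute $O(1)$.

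Let $\chi_w$ be the resulting total weight per node of the routes that use only the $w$ snapshots before $t$. Now allow also a random fraction $s$ of snapshot $t$. Cutting each route at its edges in that snapshot gives the total weight
$$\chi_w(s)=\frac{\chi_w}{1-sa\chi_w}. \tag{1}$$
Moving the base from $t$ to $t+1$ multiplies the weight of every non-empty route by $\zeta^2$. Hence, as long as $a\chi_w<1$,
$$\chi_0=1,\qquad \chi_{w+1}=\Phi(\chi_w),\qquad \Phi(y)=1-\zeta^2+\frac{\zeta^2y}{1-ay}. \tag{2}$$

Define $\varphi\in(0,\pi/3)$ and the critical length $w^*>0$ by
$$\cos\varphi=\frac{1+\zeta^2-a(1-\zeta^2)}{2\zeta},\qquad 
w^*=\frac1\varphi\arctan\Big(\frac{1-a-\zeta\cos\varphi}{\zeta\sin\varphi}\Big)-\frac12 . \tag{3}$$

**Lemma 1 (Critical length).** *Under Assumption 3, $a\chi_w<1-\zeta$ for every integer $0\le w<w^*$. For the smallest integer $w>w^*$, we have $1-\zeta<a\chi_w<1$.*

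*Proof.* By (2), $y_k=(1-a\chi_k)/\zeta$ satisfies $y_0=(1-a)/\zeta$ and $y_{k+1}=2\cos\varphi-1/y_k$. By (3), the solution is
$$y_k=\frac{\cos\{(w^*-k-\frac12)\varphi\}}{\cos\{(w^*-k+\frac12)\varphi\}} .$$
This exceeds one for $k<w^*$. It lies in $(0,1)$ for $w^*<k\le w^*+1$, because $\varphi<\pi/3$. □

We shall see that one snapshot multiplies a small squared overlap by $\zeta/(1-a\chi_w)$. Lemma 1 says that this factor crosses one at $w^*$.

## 3 A sliding-window method to recover time-varying communities

Let $w$ be the smallest integer above $w^*$. The method combines an update of the type of Oja (1982) with path-counting matrices as in Massoulié (2014). It uses constants $L,\varepsilon,\ell,\Delta,c_*$, which are fixed in Appendix A. It starts with the score vector $z=(1,\dots,1)^\top$, a logarithmic number of snapshots before $T$. At each subsequent time $t$ it proceeds as follows.

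**Step 1: Splitting.** Assign the edges of $A^t$ independently and uniformly to $L$ parts $A^{t,0},\dots,A^{t,L-1}$. Let $G_l$ be the space–time graph on layers $t-w,\dots,t$ that contains the stored snapshots and the parts $0,\dots,l-1$. Let $P_l(i,j)$ be the sum of $\prod_e\theta_e$ over the paths of $G_l$ from $(i,t)$ to $(j,t)$ that have length at most $\ell$ and visit only vertices of degree at most $\Delta$. Paths of length zero are included.

**Step 2: Updating.** For $l=0,\dots,L-1$ in turn, set
$$z\leftarrow z+\lambda P_l\Big(A^{t,l}-\frac{d}{Ln}J\Big)z . \tag{4}$$
Then round each coordinate, independently and without bias, to an adjacent multiple of $\varepsilon\|z\|/\sqrt n$.

**Step 3: Community detection.** At time $T$, rescale $z$ so that $\|z\|^2=n$, and set to zero the entries with $|z_i|>2/c_*$. Output independent signs $\hat x_i$ with means $c_*z_i/2$.

Only the direction of $z$ matters. After rounding, it is given by an integer vector with $\ell_1$ norm at most $n(1+1/\varepsilon)$, so the summary has $O(n)$ bits. Each snapshot costs $O(n)$ arithmetic operations on average.

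**Theorem 1 (A window longer than $w^*$ suffices).** *Under Assumptions 1–3, there are constants $c,C>0$, depending only on $a$ and $\eta$, such that for every mean degree $d$ and every $T\ge C\log n$ the method above satisfies*
$$\liminf_{n\to\infty}\mathrm{ov}(\hat x)\ge c .$$

*Proof.* Each update uses fresh edges, so the first two moments of $\langle x^t,z\rangle$ can be followed from the initial scale $\sqrt n$. See Appendix A. □

## 4 Optimality of the sliding window

**Theorem 2 (A window shorter than $w^*$ fails).** *Under Assumptions 1–3, let $w<w^*$. For every mean degree $d$, every sequence $T=T_n$ and every sequence of $w$-window estimators,*
$$\lim_{n\to\infty}\mathrm{ov}(\hat x)=0 .$$

One might hope to do better by keeping older edges around selected nodes, or by favouring the edges that the current estimate finds informative. The next result rules out all such schemes when the degree is large.

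**Theorem 3 (No choice of stored edges beats the window).** *Fix $a$ and $\eta$ satisfying Assumption 3, an integer $w<w^*$, and $\delta>0$. There is $d_0$ such that, under Assumptions 1 and 2 with $d\ge d_0$ and $\lambda^2=a/d$, for every sequence $T=T_n$ and every sequence of $w$-buffer estimators,*
$$\limsup_{n\to\infty}\mathrm{ov}(\hat x)\le\delta .$$

*Proof.* Both theorems are proved in Appendix B. Lemmas B.1 and B.2 show that the conditional law of the labels keeps its tree structure, whatever the estimator does. Lemma B.3 shows that no buffer has appreciably more route weight than the window. Lemma B.4 turns this into a contraction of the overlap. □

**Corollary 1 (The storage needed for tracking).** *Let $w_{\rm buf}$ be the infimum of the real numbers $w$ for which storing $wnd/2$ edges allows an overlap that stays bounded away from zero as $n\to\infty$ and then $d\to\infty$. Then $|w_{\rm buf}-w^*|\le1$. Moreover,*
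$$w^*\sim\frac\pi2\sqrt{\frac{\zeta}{(1-\zeta^2)(a-a_-)}}\qquad\text{as } a\downarrow a_- .$$
*For slow switching, with $\eta=1-\gamma$, $a=\Lambda\gamma$ and $1<\Lambda<2$,*
$$\gamma w^*\to\frac{1}{2\sqrt{\Lambda-1}}\arctan\frac{2-\Lambda}{2\sqrt{\Lambda-1}}\qquad\text{as }\gamma\to0 .$$

*Proof.* The first claim combines Theorems 1 and 3. The limits follow from (3) and the identity $4\zeta\sin^2(\varphi/2)=(1-\zeta^2)(a-a_-)$. □

In particular, no window of fixed length reaches the threshold $a_-$ of Ghasemian et al. (2016). Table 1 shows how slowly it is approached.

Table 1: Critical value of $d\lambda^2$ when a node keeps its label with probability $0.95$

| Stored snapshots $w$ | 0 | 1 | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Threshold | 0.190 | 0.168 | 0.154 | 0.133 | 0.120 | 0.105 |

## 5 Conclusion and discussion

Equation (3) gives the exact exchange rate between stored history and signal strength. For large degrees it also gives, to within one snapshot, the number of edges that any retention rule must keep. The sliding window, usually adopted for convenience, is thus an optimal use of that storage.

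Several questions remain open. We do not decide the boundary case $w=w^*$, and we have not treated adaptive buffers at small degree. Our estimators store edges together with a smaller arbitrary summary. We do not prove that an arbitrary encoding of order $n\log n$ bits obeys the same bound. Finally, with heterogeneous degree parameters one would expect it to pay to keep the edges of hubs for longer, and the optimal rule in that case is unknown.

## 6 Appendix

## A Proofs of results in Section 3

**Proof of Theorem 1.**

**Step 1: The constants.** Put $c_l=\chi_w(l/L)$. By (1) and Lemma 1,
$$\prod_{l=0}^{L-1}\Big(1+\frac{ac_l}L\Big)=\frac{1+a\chi_w/L}{1-a\chi_w(L-1)/L}\longrightarrow\frac1{1-a\chi_w}>\frac1\zeta\qquad(L\to\infty).$$
We can therefore fix $L$ and $\varepsilon\in(0,1)$ such that
$$\varrho:=\frac{1+\varepsilon^2}{\zeta}\prod_{l=0}^{L-1}\frac{1+\varepsilon+a(c_l+3\varepsilon)/L}{\{1+a(c_l-\varepsilon)/L\}^2}<1 .$$
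In this proof, the constants $C,C_1,C_2$ depend only on $a$ and $\eta$.

**Step 2: The matrices $P_l$.** Write $x=x^t$ and $P=P_l$. We claim that, for suitable $\ell=\ell(a,\eta)$ and $\Delta=\Delta(a,\eta,d)$, with probability $1-O(1/n)$,
$$\Big|\frac{x^\top Px}n-c_l\Big|\le\varepsilon,\quad \frac{\operatorname{tr}P^2}n\le c_l+\varepsilon,\quad \Big|\frac1n\sum_ix_i(P^2)_{ii}\Big|\le\varepsilon,\quad \frac{\|Px\|^2}n\le C. \tag{A.1}$$

The neighbourhood of a vertex of $G_l$ converges in law to a tree. Given this tree, the labels are centred and $\mathbb E\,x_ux_v$ is the product of the couplings between $u$ and $v$. Hence the means of $x^\top Px/n$ and $\operatorname{tr}P^2/n$ both converge to the expected total weight of the paths counted in one row of $P$. This weight is within $\varepsilon/2$ of $c_l$ when $\ell$ and then $\Delta$ are large.

The third average has mean zero by symmetry. For the fourth, two paths from the same vertex contribute the product of $\theta_e^2$ over their union. Each observed edge in this union thus contributes a factor $d\lambda^2=a$ in expectation. The limiting mean is therefore bounded in terms of $a$ and $\ell$ alone.

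Finally, generate the edges by thinning a Poisson process that is independent of the labels. Adding an edge changes each of the four sums by $O(1)$. Changing the labels of one node changes them by $O(1+D)$, where $D$ is its degree before thinning. By the Efron–Stein inequality, the four averages have variance $O(1/n)$. This proves (A.1).

**Step 3: One update.** Put $S=\langle x,z\rangle$ and $W=\|z\|^2$. Condition on the labels up to time $t$ and on everything used before the update, and suppose that (A.1) holds. By Poisson splitting,
$$\lambda\Big(A^{t,l}-\frac d{Ln}J\Big)=\frac a{Ln}xx^\top+Z,\qquad Z=\sum_{i,j}Z_{ij}'(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top),$$
where the $Z'_{ij}$ are independent and centred, with variances $a(1+\lambda x_ix_j)/(2Ln)$. The updated value $S'$ therefore satisfies
$$\mathbb ES'=\Big(1+\frac{a\,x^\top Px}{Ln}\Big)S,\qquad \operatorname{Var}S'\le\frac{4a}{Ln}\|Px\|^2W\le CW. \tag{A.2}$$
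Since the operator norm of $P$ is bounded in $n$, for large $n$ we have
$$\mathbb E\|PZz\|^2=\frac a{Ln}\sum_{i,j}(1+\lambda x_ix_j)\{(P^2)_{ii}z_j^2+(P^2)_{ij}z_iz_j\}\le\frac aL(c_l+3\varepsilon)W .$$
The mean of the updated vector is $z+aS\,Px/(Ln)$, so
$$\mathbb EW'\le\Big\{1+\varepsilon+\frac aL(c_l+3\varepsilon)\Big\}W+\frac{CS^2}n. \tag{A.3}$$

A transition of the labels multiplies $S$ by $\eta$ in mean, adds variance at most $W$, and leaves $W$ unchanged. Rounding preserves $S$ in mean, adds variance at most $\varepsilon^2W$, and multiplies $W$ by at most $1+\varepsilon^2$ in mean.

**Step 4: Iteration.** Let $\Pi$ be the running product of the factors by which $S$ is multiplied in conditional mean. Put $\tilde S=S/\Pi$ and $\tilde W=W/\Pi^2$. At the first failure of (A.1), freeze $\tilde S$ and set $\tilde W=0$. Then $\tilde S$ is a martingale. Index these variables by the number of snapshots processed. By Step 3 and $S^2\le nW$,
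$$\mathbb E\tilde W_j\le\varrho\,\mathbb E\tilde W_{j-1}+\frac Cn\mathbb E\tilde S_j^2,\qquad \mathbb E(\tilde S_j-\tilde S_{j-1})^2\le C\,\mathbb E\tilde W_{j-1}. \tag{A.4}$$
These bounds also hold conditionally on $S_0$.

Run the method for $k=\lceil\log n/\log(1/\varrho)\rceil$ snapshots. Summing (A.4), with $W_0=n$, gives
$$\mathbb E(\tilde S_k-S_0)^2\le C_1n+\frac{Ck}n\,\mathbb E\tilde S_k^2 .$$
Condition on the event $32C_1n\le S_0^2\le64C_1n$. By the central limit theorem its probability has a positive limit. For large $n$ we then have $\mathbb E(\tilde S_k-S_0)^2\le2C_1n$ and $\mathbb E\tilde W_k\le C_2$, and (A.1) fails at some step with probability $O(k/n)$.

By Markov's inequality, with conditional probability at least $1/2-o(1)$, no failure occurs, $|\tilde S_k|\ge|S_0|/2$ and $\tilde W_k\le4C_2$. On this event $|S_k|\ge c_*\sqrt{nW_k}$, where $c_*=(2C_1/C_2)^{1/2}$. After rescaling, the truncation in Step 3 of the method changes $S_k$ by at most $c_*n/2$. The conditional overlap is therefore at least $c_*^2/4$. □

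## B Proofs of results in Section 4

### B.1 Revealing the data

Fix a horizon $\tau$, a number $Q>2$ and a degree bound $\Delta$, unrelated to that of Appendix A. Shift time so that $T=\tau$, extending the stationary model into the past if necessary. Let $\mathcal F_0$ contain the seed and all labels and edges up to time $0$. Recording which earlier edges remain in the buffer takes $O(n)$ bits, which we count in $m_t$. From now on, $x$ denotes the labels on $V=\{1,\dots,n\}\times\{1,\dots,\tau\}$.

Generate the edges as follows. In each layer, each ordered pair produces a Poisson number of *candidates*, with mean $Qd/(2n)$, independently of the labels. A candidate $e=uv$ is an observed edge if its *mark* $O_e\in\{0,1\}$ equals one, which has probability $(1+\lambda x_ux_v)/Q$. Its coupling is $0$ while the mark is hidden. Once the mark is revealed, the coupling is $\lambda$ if $O_e=1$ and $-\lambda/(Q-1)$ if $O_e=0$. In either case the likelihood is proportional to $1+\theta_ex_ux_v$.

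Call a vertex *heavy* if it meets a loop, a repeated candidate, or more than $\Delta$ candidates. A candidate is *regular* if neither endpoint is heavy. A given vertex meets an irregular candidate with probability at most $\epsilon_\Delta+o(1)$, where
$$\epsilon_\Delta=(1+Qd)\,\mathbb P\{\mathrm{Poisson}(Qd)\ge\Delta\}.$$

We maintain a graph on $V$, which initially consists of the time edges. We pass from $\mathcal F_{t-1}$ to $\mathcal F_t$ by four operations.

- **(a)** Reveal the candidates of layer $t$, and add the regular ones to the graph.
- **(b)** Reveal the labels at both ends of the irregular candidates, and then their marks.
- **(c)** Reveal the marks of the regular candidates. This determines $(E_t,m_t)$.
- **(d)** Delete from the graph all candidates that are not in $E_t$. Keep only $\mathcal F_0$, $E_t$, $m_t$, the graph, and rounded versions of the current conditional laws of the labels on its balls of radius $\ell_n$.

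In (d), the radius $\ell_n$ tends to infinity and the rounding error tends to zero so slowly that these laws occupy $o(n\log n)$ bits. By the tower property, (d) changes the conditional law on each such ball by $o(1)$. The marks revealed in (b) carry no further information about $x$. The degrees of the graph are always at most $\Delta+2$.

### B.2 Bethe states

An *Ising law* on a finite tree is a law proportional to $\prod_vf_v(x_v)\prod_{uv}(1+\theta_{uv}x_ux_v)$, with $f_v\ge0$. It is a Markov chain on the tree. The class is closed under restricting to subtrees, conditioning on labels, and revealing marks.

The marginal on an edge is proportional to $(1+gx_u)(1+g'x_v)(1+\theta x_ux_v)$, with $|g|,|g'|\le1$. Direct calculation gives
$$\operatorname{corr}(x_u,x_v)^2=\theta^2\frac{(1-g^2)(1-g'^2)}{(1-\theta^2g^2)(1-\theta^2g'^2)}\le\theta^2 .$$
Correlations multiply along a binary Markov chain. Write $\mathrm{wt}(u,v)$ for the weight of the path between any two vertices. Bounding mutual information by the $\chi^2$ divergence, we obtain
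$$I(x_u;x_v)\le\operatorname{corr}(x_u,x_v)^2\le\mathrm{wt}(u,v). \tag{B.1}$$

The density of an edge marginal with respect to the product of its own marginals is
$$\frac{(1+\theta x_ux_v)(1+\theta gg')}{(1+\theta g'x_u)(1+\theta gx_v)}=1+\kappa\,(x_u-\mathbb Ex_u)(x_v-\mathbb Ex_v), \tag{B.2}$$
where $\kappa=\theta(1+\theta gg')^2/\{(1-\theta^2g^2)(1-\theta^2g'^2)\}$. Uniformly in $g$ and $g'$, the coefficient $\kappa$ is bounded and the density is bounded away from zero.

Let $\mathcal F$ be the information at some stage, and let $B_\ell(v)$ denote a ball in the current graph. We call $\mathcal F$ a *Bethe state* if the following three conditions hold.

- **(S1)** For fixed $\ell$ and a uniform vertex $v$, the ball $B_\ell(v)$ is a tree with probability tending to one. The total variation distance from the conditional law of its labels to the set of Ising laws with its couplings tends to zero in probability.
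- **(S2)** $H(x\mid\mathcal F)\ge\mathcal B(\mathcal F)-o(n)$, where
$$\mathcal B(\mathcal F)=\sum_vH(x_v\mid\mathcal F)-\sum_{\text{edges }uv}I(x_u;x_v\mid\mathcal F).$$
- **(S3)** There is a constant $C$ such that, for every fixed $\ell$, the paths of length at most $\ell$ have expected total weight at most $(C+o(1))n$.

Here and below, sums over random index sets are taken inside the expectation that defines the conditional entropies. Given $\mathcal F_0$, the labels form independent Markov chains along the time edges, so $\mathcal F_0$ is a Bethe state.

It suffices to argue along a subsequence on which the countably many bounded averages used below converge. By (S3), the paths with length between $\ell$ and any fixed $R$ then have expected total weight at most $(\delta_\ell+o(1))n$, where $\delta_\ell\to0$ as $\ell\to\infty$. By (S1), a sum of bounded continuous functions of local laws may be evaluated with Ising laws, at a total cost of $o(n)$. We write $X\approx Y$ if $\lim_{R\to\infty}\limsup_n|X-Y|/n=0$.

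**Lemma B.1 (Observing).** *Let $\mathcal F$ be a Bethe state. Let $O$ consist either of the labels of an $\mathcal F$-measurable set of vertices, or of the hidden marks of edges of the graph. Each observation may be erased independently with a fixed probability. Suppose that (S3) holds after $O$ is revealed. Let $U$ consist of the labels of $o(n)$ vertices, chosen using $\mathcal F$ and independent randomness. Then $(\mathcal F,O)$ is a Bethe state, and for every $\ell$,*
$$\sum_vI\big(x_{B_\ell(v)};\,O,U\ \big|\ \mathcal F,\ O\cap B_R(v)\big)\approx0 . \tag{B.3}$$

*Proof.* We suppress the conditioning on $\mathcal F$. Reveal each observation $O_\alpha$, where $\alpha$ is a vertex or an edge, at an independent uniform time in $[0,1]$. Then reveal each label, regarded as a further observation, at an independent uniform time in $[1,2]$.

Let $D_s$ consist of the observations made by time $s$, and let $D_s^\alpha$ consist of those within distance $R$ of $\alpha$. In any term that involves $O_\alpha$, this observation is omitted from the conditioning. Put
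$$\mathcal B_R(s)=\sum_vH(x_v\mid D_s^v)-\sum_{e=uv}I(x_u;x_v\mid D_s^e).$$
Then $\mathcal B_R(0)=\mathcal B(\mathcal F)$ and $\mathcal B_R(2)=0$.

**Step 1.** We show that, for $s_0<s_1$,
$$\mathcal B_R(s_0)-\mathcal B_R(s_1)\approx\int_{s_0}^{s_1}\sum_\alpha I(x_\alpha;O_\alpha\mid D_s^\alpha)\,ds . \tag{B.4}$$
Differentiation in the revealing probability (Russo's formula) shows that $-\mathcal B_R'(s)$ is the sum over $\alpha$ of the decreases caused by revealing $O_\alpha$.

For $v\notin\alpha$, let $e(v)$ be the first edge on the path from $v$ to $\alpha$. On a tree, this matches the vertices outside $\alpha$ with the edges other than $\alpha$. The entropy at $v$ decreases by $I(x_v;O_\alpha\mid D_s^v)$. By the Markov property, the mutual information at $e(v)$ decreases by $I(x_v;O_\alpha\mid D_s^{e(v)})$. Either decrease is zero if $\alpha$ is out of range. By (B.1) and (S3), the terms at distance greater than $k$ from $\alpha$ contribute at most $(C\delta_k+o(1))n$.

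For the terms at distance at most $k$, we may replace $D_s^v$ and $D_s^{e(v)}$ by $D_s^\alpha$. Indeed, all three lie between the observations within distances $R-k-2$ and $R+k+2$ of $\alpha$. The conditional law of the labels on $B_{k+1}(\alpha)$ is a bounded martingale in the radius. Its mean squared increment between these two radii, averaged over $\alpha$ and $s$, therefore vanishes as $n\to\infty$ and then $R\to\infty$.

After this replacement, the terms of $v$ and $e(v)$ cancel. If $\alpha$ is a vertex, $I(x_\alpha;O_\alpha\mid D_s^\alpha)$ remains. If $\alpha=uv$, the same quantity remains, because the mutual information at $\alpha$ decreases by $I(x_u;O_\alpha)+I(x_v;O_\alpha)-I(x_\alpha;O_\alpha)$, all given $D_s^\alpha$. Letting $k\to\infty$ proves (B.4).

**Step 2.** The observations are independent given $x$, so Russo's formula also gives the exact identity
$$H(x\mid D_{s_0},U)-H(x\mid D_{s_1},U)=\int_{s_0}^{s_1}\sum_\alpha I(x_\alpha;O_\alpha\mid D_s,U)\,ds. \tag{B.5}$$
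Each term of (B.4) exceeds the corresponding term of (B.5) by $I(O_\alpha;D_s,U\mid D_s^\alpha)\ge0$. By (S2), $H(x\mid U)\ge\mathcal B_R(0)-o(n)$. Comparing the two identities on $[0,2]$ therefore yields
$$\int_0^2\sum_\alpha I(O_\alpha;D_s,U\mid D_s^\alpha)\,ds\approx0 . \tag{B.6}$$
Comparing them on $[0,1]$ shows that $H(x\mid O)\ge\mathcal B_R(1)$, up to an error $\approx0$.

**Step 3.** Fix a small $\delta>0$ and put $B=B_\ell(v)$. For $s\in[1+\delta,1+2\delta]$, let $D_s^-$ be $D_s$ without the second-phase observations in $B$. Each pattern of revealed labels in $B$ has probability at least $\delta^{|B|}$. We may thus apply (B.6) to the vertices of $B$ one after another, conditioning on the labels of their predecessors. The chain rule gives
$$H(x_B\mid O,U)\ge H(x_B\mid D_s^-,U)\ge H\big(x_B\mid D_s^-\cap B_{R+\ell}(v)\big)-\mathrm{err}(v,s),$$
where $\int\sum_v\mathrm{err}(v,s)\,ds\approx0$.

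By Russo's formula, (B.1) and (S3), replacing $D_s^-$ by $O$ in the last entropy changes its sum over $v$ by at most $C_\ell\,\delta n+o(n)$, where $C_\ell$ does not depend on $R$. Letting $\delta\to0$ proves (B.3).

By (B.3) and Pinsker's inequality, local conditional laws given $O$ are approximated by conditioning on nearby observations only. This gives (S1). It also gives $\mathcal B_R(1)\approx\mathcal B(\mathcal F,O)$, and hence (S2). □

**Remark 2.** Take $O$ empty in (B.3). Then revealing $o(n)$ labels changes the law on a typical ball by $o(1)$. In particular, in a Bethe state the labels on balls around finitely many independent uniform vertices are asymptotically independent given $\mathcal F$.

It follows that operation (a) preserves Bethe states. It does not change the law of $x$, and edges of coupling zero cannot violate (S2) or (S3). A new ball is contained in the union of old balls around its centre and around the far ends of the new candidates that it meets. The number of these ends is tight, and they can be coupled with independent uniform vertices of layer $t$. This gives (S1).

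**Lemma B.2 (Forgetting).** *If operation (d) takes a Bethe state $\mathcal F$ to $\mathcal F'$, then $\mathcal F'$ is a Bethe state.*

*Proof.* The laws on the remaining balls change by $o(1)$, so (S1) and (S3) persist. Let $\mathcal D$ be the set of deleted edges. Since $H(x\mid\mathcal F')=H(x\mid\mathcal F)+I(x;\mathcal F\mid\mathcal F')$, condition (S2) will follow from
$$I(x;\mathcal F\mid\mathcal F')\ge\sum_{uv\in\mathcal D}I(x_u;x_v\mid\mathcal F)-o(n). \tag{B.7}$$

**Step 1: A test function.** Put $\xi_v=x_v-\mathbb E(x_v\mid\mathcal F')$ and fix $\delta>0$. For $e\in\mathcal D$, let $Y_e$ be the coefficient $\kappa$ in (B.2) of an approximating Ising law, rounded to a fixed finite grid. Put $Y_e=0$ on the exceptional edges where the approximation is poor, whose expected number is $o(n)$, and on all other pairs within a layer. Then $Y$ is $\mathcal F$-measurable. For a fine enough grid, $1+Y_{uv}\xi_u\xi_v>0$ for all values of the labels, and
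$$\mathbb E\sum_{uv}\log(1+Y_{uv}\xi_u\xi_v)\ge\sum_{uv\in\mathcal D}I(x_u;x_v\mid\mathcal F)-\delta n-o(n).$$

List the pairs in a fixed order. Let $\bar Y_e$ and $\pi_e$ be the conditional mean of $Y_e$ and the conditional probability that $Y_e\ne0$, given $\mathcal F'$ and the preceding values of $Y$. The chain rule, the Donsker–Varadhan inequality and $\log(1+y)\le y$ give
$$I(x;Y\mid\mathcal F')\ge\mathbb E\sum_{uv}\log(1+Y_{uv}\xi_u\xi_v)-\mathbb E\sum_{uv}\bar Y_{uv}\xi_u\xi_v . \tag{B.8}$$
It remains to show that the last term is $o(n)$. Note that $|\bar Y_e|\le C\pi_e$.

**Step 2: Deleted edges are unpredictable.** A random set of pairs with expected size $N=O(n)$ has entropy at most $N\log n+O(n)$. Equality holds for the set of all candidates, which is independent of $\mathcal F_0$.

Describe the set of all candidates in three parts: $\mathcal F'$, then $Y$, then the candidates in neither the buffer nor the support of $Y$. The first part costs $\log n$ per buffered edge, plus $o(n\log n)$. The third costs $\log n$ per candidate, plus $O(n)$. The support of $Y$ is disjoint from the buffer, so
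$$H(Y\mid\mathcal F')\ge\mathbb E\sum_e\pi_e\log n-o(n\log n).$$
On the other hand, $H(Y\mid\mathcal F')\le\mathbb E\sum_e\pi_e\log(1/\pi_e)+O(n)$. Hence
$$\mathbb E\sum_e\pi_e\log(n\pi_e)\le o(n\log n).$$
There are $O(n^2)$ terms, each at least $-1/n$. Those with $\pi_e>n^{-1/2}$ are at least $\frac12\pi_e\log n$, so their $\pi_e$ have expected sum $o(n)$. Since $\mathbb E\sum_e\pi_e=O(n)$, it follows that
$$\mathbb E\sum_e\pi_e^2=o(n). \tag{B.9}$$

**Step 3: Pinning.** Choose integers $k_n=o(n)$ such that the sum in (B.9) is $o(k_n)$. Let $U$ consist of the labels of $j$ independent uniform vertices, where $j$ is uniform on $\{0,\dots,k_n-1\}$. The average of $I(x_u;x_v\mid\mathcal F,U)$ over $u$ and $v$ telescopes in $j$, and is at most $(\log2)/k_n$. By Pinsker's inequality, $\Gamma_{uv}=\operatorname{Cov}(x_u,x_v\mid\mathcal F,U)$ satisfies
$$\mathbb E\sum_{u,v}\Gamma_{uv}^2\le Cn^2/k_n .$$
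By Remark 2, $\beta_v=\mathbb E(\xi_v\mid\mathcal F,U)$ satisfies $\mathbb E\sum_v\beta_v^2=o(n)$. Since $\bar Y$ is $\mathcal F$-measurable,
$$\Big|\mathbb E\sum_{uv}\bar Y_{uv}\xi_u\xi_v\Big|\le C\,\mathbb E\sum_{uv}\pi_{uv}|\Gamma_{uv}|+C\,\mathbb E\sum_v|\beta_v|\sum_{e\ni v}\pi_e .$$
The first term is $o(n)$ by the Cauchy–Schwarz inequality and the choice of $k_n$. The second is also $o(n)$ by Cauchy–Schwarz, because
$$\mathbb E\Big(\sum_{e\ni v}\pi_e\Big)^2\le2\,\mathbb E\sum_{e\ni v}\pi_e\sum_{e'\ni v,\ e'\ge e}\mathbf 1_{\{Y_{e'}\ne0\}}\le2\Delta^2 .$$
Inserting this in (B.8) and letting $\delta\to0$ proves (B.7). □

### B.3 Route weights and the overlap

Let $w<w^*$. We distinguish two cases.

- For a window estimator, put $\bar a=aQ/(Q-2)$ and $\bar\chi=\chi_w$.
- For a buffer estimator, take $\Delta=\lceil2Qd\rceil$, and put $\bar a=(1+|\lambda|)aQ/(Q-2)$ and $\bar\chi=\chi_w+C_0d^{-1/2}$. Here $C_0$ and then $d$ are large in terms of $a,\eta,w,Q,\tau$.

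By Lemma 1, we may fix $Q$, depending only on $a,\eta,w$, so that in both cases
$$\bar a\bar\chi<1,\qquad \zeta/(1-\bar a\bar\chi)\le\varrho<1, \tag{B.10}$$
with $\varrho$ depending only on $a,\eta,w$.

Suppose that, in operation (c) at time $t$, each mark has been revealed with probability $s$. Let $X_\ell(s)$ be $1/n$ times the total weight of the routes based at $t$, with at most $\ell$ edges, in the current graph.

**Lemma B.3 (The window maximizes the route weight).** *For every $\ell$ and $s\in[0,1]$,*
$$X_\ell(s)\le\frac{\bar\chi}{1-s\bar a\bar\chi}+o_P(1).$$
*Consequently, (S3) holds at every stage.*

*Proof.* A path is determined by its route and the layers of its ends. Its weight is at most $\zeta^{-2\tau}$ times that of the route. Since $X_\ell(s)$ is bounded, the first claim implies the second.

Given the labels, the expected sum of squared couplings of the new candidates between distinct vertices $u$ and $v$ is at most
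$$\frac{sa}n\Big\{1+\lambda x_ux_v+\frac Q{(Q-1)^2}\Big\}. \tag{B.11}$$
Note that $1+Q/(Q-1)^2\le Q/(Q-2)$.

For a window, the count that gave (1) now bounds $\mathbb EX_\ell(s)$ as required. Changing one candidate, one mark or the labels of one node changes $X_\ell(s)$ by $O(1/n)$. Its variance is therefore $O(1/n)$ by the Efron–Stein inequality.

For a buffer, (B.11) is at most $s\bar a/n$. Condition on the labels and on $\mathcal F_{t-1}$, and cut each route at its new edges. The conditional mean of $X_\ell(s)$ is at most $\sum_k(s\bar a)^kX_\ell(0)^{k+1}$, and its conditional variance is again $O(1/n)$. It thus suffices to show that $X_\ell(0)\le\bar\chi+o_P(1)$ for every possible buffer. In the rest of the proof, errors $O(d^{-1/2})$ may depend on $a,\eta,w,Q,\tau$, and we omit terms that vanish as $n\to\infty$.

**Step 1: A spectral bound.** We use Theorem 2.1 of Le et al. (2017). Let $A$ be the adjacency matrix of a graph with independent edges of probabilities at most $d_1/n$. With probability at least $1-1/n$, removing the edges at any set of at most $10n/d_1$ vertices gives a matrix $A'$ with
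$$\|A'-\mathbb EA\|\le C(\sqrt{d_1}+\sqrt{d_2}),$$
where $d_2$ is the largest remaining degree.

Apply this given the labels, with $d_1=2d$, removing the heavy vertices. For large $d$ there are fewer than $5n/d$ of them with probability tending to one. Let $F_j$ be $\lambda^2$ times the adjacency matrix of the regular observed edges of layer $j$. With probability tending to one,
$$\|F_j-aJ/n\|=O(d^{-1/2})\quad\text{for all }j\le\tau. \tag{B.12}$$
The remaining steps are deterministic.

**Step 2: One layer.** Let $M_j\le F_j$ be the corresponding matrix for the buffered edges, and put $r_j=\mathbf 1^\top M_j\mathbf 1/(an)$. Then $0\le r_j\le1+O(d^{-1/2})$ and $\sum_jr_j\le w$.

We bound routes by walks, in which edges may repeat. As in (2), the weights of the walks based at $j$ that use only earlier layers form the matrix $K_j$ given by
$$K_1=\mathrm{Id},\qquad K_{j+1}=(1-\zeta^2)\,\mathrm{Id}+\zeta^2\sum_{k\ge0}K_j(M_jK_j)^k .$$
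Put $y_j=\mathbf 1^\top K_j\mathbf 1/n$, so that $X_\ell(0)\le y_t$.

Suppose inductively that $ay_j\le1-\zeta$ and that $\|K_j\|$ is bounded independently of $d$. Then $\|(aJK_j/n)^k\|\le C(1-\zeta)^k$. By (B.12), for large $d$ the series $\sum_kK_j(F_jK_j)^k$ converges and has bounded norm. Its entries sum to $n\{y_j/(1-ay_j)+O(d^{-1/2})\}$. By entrywise domination, $\|K_{j+1}\|$ is bounded as well.

All these matrices are non-negative and $K_j\ge\mathrm{Id}$ entrywise. For $k\ge1$ we thus have, entrywise,
$$K_j(F_jK_j)^k-K_j(M_jK_j)^k\ge F_j^{k-1}(F_j-M_j).$$
By (B.12), the sum of the right-hand side over its entries and over $k\ge1$ is $n\{(1-r_j)a/(1-a)+O(d^{-1/2})\}$. With $\sigma=\zeta^2a/(1-a)$, we obtain
$$y_{j+1}\le\Phi(y_j)-\sigma(1-r_j)+O(d^{-1/2}). \tag{B.13}$$

**Step 3: Allocating the budget.** We have $\Phi(1)=1+\sigma$. Hence the formula
$$\Psi(k+r)=\Phi^{k}(1+\sigma r),\qquad k=0,\dots,w,\quad 0\le r\le1,$$
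where $\Phi^k$ is the $k$-th iterate, defines a continuous increasing function on $[0,w+1]$. It satisfies $\Psi(w)=\chi_w$, and $\Phi(\Psi(b))=\Psi(b+1)$ for $b\le w$.

The derivative $\Phi'(y)=\zeta^2/(1-ay)^2$ is at most one on $[1,\chi_w]$, because $a\chi_w<1-\zeta$. So $\Psi$ is $\sigma$-Lipschitz. If $y\le\Psi(b)$, $0\le r\le1$ and $b+r\le w$, it follows that
$$\Phi(y)-\sigma(1-r)\le\Psi(b+1)-\sigma(1-r)\le\Psi(b+r).$$
By (B.13) and induction,
$$y_{j+1}\le\Psi(r_1+\dots+r_j)+O(d^{-1/2})\le\chi_w+O(d^{-1/2}).$$
For large $d$, this also maintains the hypothesis of Step 2. □

Put $q_t=n^{-1}\sum_i\mathbb E\{\mathbb E(x_i^t\mid\mathcal F_t)^2\}$.

**Lemma B.4 (Contraction).** *Every $\mathcal F_t$ is a Bethe state, and*
$$q_t\le\frac{\zeta q_{t-1}+\epsilon_\Delta\bar\chi}{1-\bar a\bar\chi}+o(1).$$

*Proof.* The first claim follows by induction from Remark 2 and Lemmas B.1–B.3.

For the second, we follow the mean square of the conditional means in layer $t$. Before operation (b) it equals $\zeta q_{t-1}$, by the Markov property. Operation (d) changes it by $o(1)$. During (b) and (c), equation (B.3) allows us to condition only on observations within distance $R$, and we apply Russo's formula to these local quantities. By (S3) we may first restrict to paths of length at most $\ell$, and then let $n$, $R$ and $\ell$ tend to infinity in turn.

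**Step 1: Operation (b).** By (B.1), revealing $x_p$ raises the mean square at $v$ by at most $\mathrm{wt}(v,p)$. The set of revealed vertices is independent of $\mathcal F_{t-1}$, and the new edges still have coupling zero. By Lemma B.3, the average increase is at most $\epsilon_\Delta\bar\chi+o(1)$.

**Step 2: Operation (c).** Let $q(s)$ be the mean square when each mark is revealed with probability $s$, and write $b_u$ for conditional means. Consider a hidden mark on $e=pp'$, where $p$ is the end nearer to $v$. The coupling of $e$ is zero, so its two sides are independent under an Ising law. Thus
$$\operatorname{Cov}(x_v,O_e)=\frac\lambda Q\,b_{p'}\operatorname{Cov}(x_v,x_p),\qquad \operatorname{Var}O_e\ge\frac{Q-2}{Q^2}(1+\lambda b_pb_{p'}).$$
Revealing $O_e$ raises the mean square at $v$ by $\operatorname{Cov}(x_v,O_e)^2/\operatorname{Var}O_e$. By (B.1), this is at most
$$\frac{\lambda^2}{Q-2}\,\mathrm{wt}(v,p)\,b_{p'}^2\cdot\frac{1-b_p^2}{1+\lambda b_pb_{p'}} . \tag{B.14}$$

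Removing a regular candidate with a hidden mark changes neither the set of heavy vertices nor the law of the labels. By Mecke's formula for Poisson processes, the expected sum of (B.14) over candidates is therefore at most $Qd/n$ times its expected sum over all ordered pairs $(p,p')$ of layer $t$. Since the distance from $v$ to $p$ is at most $\ell$, equation (B.3) allows us to take $b_p$ and $b_{p'}$ to be the conditional means given all current information.

The last fraction in (B.14) is at most $1+|\lambda|$, which suffices for a buffer.

For a window, that fraction can be replaced by one. Indeed, the stored graph then does not depend on the estimator. By induction over (a)–(d), using Remark 2 and (B.3), the local conditional laws are approximated arbitrarily well by local functions of the labels, candidates and marks that commute with flipping all labels. The neighbourhoods of independent uniform vertices $p$ and $p'$ are asymptotically independent, and the law of each is invariant under this flip. We may therefore average over the sign of $b_{p'}$. This turns the fraction into $(1-b_p^2)/(1-\lambda^2b_p^2b_{p'}^2)\le1$.

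In both cases, the sum over $(v,p)$ and the sum over $p'$ now factorize. Lemma B.3 bounds the first with probability tending to one, and gives
$$q(s)\le q(0)+\int_0^s\frac{\bar a\bar\chi}{1-s'\bar a\bar\chi}\,q(s')\,ds'+o(1).$$
By Gronwall's inequality, $q(1)\le q(0)/(1-\bar a\bar\chi)+o(1)$. □

**Proof of Theorems 2 and 3.** The output $\hat x$ is $\mathcal F_\tau$-measurable. By the Cauchy–Schwarz inequality and Remark 2,
$$\mathrm{ov}(\hat x)^2\le q_\tau+\frac1{n^2}\sum_{i,j}\mathbb E\,|\operatorname{Cov}(x_i^\tau,x_j^\tau\mid\mathcal F_\tau)|=q_\tau+o(1).$$
Since $q_0=1$, Lemma B.4 and (B.10) give
$$\limsup_{n\to\infty}\mathrm{ov}(\hat x)^2\le\varrho^{\tau}+C\epsilon_\Delta,$$
where $C$ depends only on $a,\eta,w$. For Theorem 2, let $\Delta\to\infty$ and $\tau\to\infty$. For Theorem 3, choose $\tau$ with $\varrho^\tau\le\delta^2/2$. With $\Delta=\lceil2Qd\rceil$ we have $\epsilon_\Delta\to0$ as $d\to\infty$, so the right-hand side is at most $\delta^2$ for all large $d$. □
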